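# On the Exact Cost of Learning-Rate Consensus in Decentralized Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods can converge to the wrong point when the nodes of a network use different learning rates. Chen, Karimi, Zhao and Li (2021) address this with a framework that runs average consensus on the second-moment estimates. Consider $N$ nodes, dimension $d$, spectral gap $1-\lambda$ and $T$ iterations, with estimates of total variation $V$ per node and coordinate. Their convergence bound charges $\sqrt N dV/((1-\lambda)T)$ for the consensus. In this paper, we determine the worst-case rate of the unmodified framework under the best constant stepsize, with upper and lower bounds that match up to constants. The exact charge is

$$
\frac{\sqrt d\,V\,(1+\log\min\{N,d\})}{(1-\lambda)T}.
$$

In high dimension we also identify the charge on each individual lazy network, where the mixing time takes the place of the spectral gap. That lower bound is attained by the update rule of Adam on convex problems. As an application, the number of iterations that decentralized AMSGrad needs before it enjoys linear speedup no longer grows with the dimension.

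## 1 Introduction

Decentralized training removes the parameter server and lets each node exchange messages with its neighbors only (Lian et al., 2017). The optimizers preferred in deep learning are adaptive ones, such as AdaGrad (Duchi et al., 2011), Adam (Kingma and Ba, 2015) and AMSGrad (Reddi et al., 2018). Combining the two is delicate, because a node with a larger learning rate gives more weight to its own loss.

Chen et al. (2021) showed that this effect makes DADAM (Nazari et al., 2019) fail. They proposed a general remedy, in which the nodes track the network average of their second-moment estimates. Their guarantee holds for any rule that produces the estimates. It depends on the rule through a single term, proportional to the total variation of the estimates. This term is linear in the dimension and increases with the number of nodes. For AMSGrad, it certifies linear speedup only after about $N^2d/(1-\lambda)^2$ iterations, which exceeds the number of model parameters.

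We ask how much of this term belongs to the algorithm and how much to its analysis. Our **contributions** are the following.

- We construct a rule whose tracking errors accumulate instead of cancelling. One unit of its variation displaces the model by as many gradient steps as the network needs to mix (Theorem 1).
- We prove a sharper convergence bound for the same framework (Theorem 2). We show that it yields the exact worst-case rate, jointly in $N$, $d$, $T$, $\lambda$, the noise level and the variation (Theorem 3). The variation term improves by a factor $\sqrt{Nd}/(1+\log\min\{N,d\})$, and by no more.
- We determine the variation term on every lazy network when $d\ge N^2$, and show that Adam attains it (Theorem 4).
- For decentralized AMSGrad, we reduce the iteration count $N^2d/(1-\lambda)^2$ above to $N\log^2N/(1-\lambda)^2$ (Corollary 1).

Section 2 gives the setting and the example, Section 3 states the rates, and Section 4 concludes. The remaining proofs are in the appendix.

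**Notations.** A subscript $t,i$ refers to iteration $t$ and node $i$, and $[x]_j$ is the $j$-th coordinate of $x$. We write $\langle a\rangle=\frac1N\sum_i a_i$ for an average over nodes, and $\overline X_t=\langle x_t\rangle$. When one coordinate is fixed, $a_t=(a_{t,i})_i$ is a vector in $\mathbb R^N$. Products, powers and inequalities between vectors are entrywise. We set $J=\mathbf 1\mathbf 1^\top/N$, and $\|M\|_1$ is the $\ell_1$ operator norm of a matrix $M$.

## 2 Decentralized Adaptive Training and the Bias of Learning-Rate Consensus

### 2.1 Related Work

**Decentralized optimization.** Koloskova et al. (2020) give convergence rates for decentralized SGD, with a lower bound on the effect of heterogeneity in the strongly convex case. The two terms of our rate that do not involve the variation have the form found there. Lu and De Sa (2021) prove lower bounds for general decentralized algorithms. Those bounds do not measure the cost of a particular consensus mechanism. The mechanism studied here is dynamic average consensus (Zhu and Martínez, 2010).

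**Adaptive gradient methods.** Reddi et al. (2018) showed with a periodic example that centralized Adam can fail. Chen et al. (2019) bounded the error of Adam-type methods by the variation of their learning rates. Lower bounds for specific centralized algorithms are known for SGD (Drori and Shamir, 2020) and for variants of AdaGrad (Crawshaw and Liu, 2025).

On networks, the closest work is Chen et al. (2021). Huang et al. (2024) prove that untracked adaptive stepsizes cause a steady-state error in minimax problems, and give upper bounds for a method that tracks AdaGrad accumulators. Liu et al. (2025) study a compressed decentralized AMSGrad without tracking, with $1-\beta_2=O(1/T)$. We know of no earlier lower bound on the cost of tracking itself.

### 2.2 Problem and Algorithm

The nodes minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, and only node $i$ can query $f_i$. We study Algorithm 2 of Chen et al. (2021), with the initialization of their AMSGrad and AdaGrad instances.

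> **Algorithm 1** (decentralized adaptive gradient method)
>
> **Input:** stepsize $\alpha>0$, momentum $\beta_1\in[0,1)$, floor $\epsilon>0$, mixing matrix $W$, rule $(r_t)$.
>
> Set $x_{1,i}=x_{\rm init}$, $m_{0,i}=0$ and $\tilde u_{1/2,i}=\hat v_{0,i}=\epsilon\mathbf 1$. For $t=1,\dots,T$, each node $i$ computes:
>
> 1. $g_{t,i}=\nabla f_i(x_{t,i})+\xi_{t,i}$ and $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$
> 2. $\hat v_{t,i}=r_t(g_{1,i},\dots,g_{t,i})$
> 3. $\tilde u_{t,i}=\sum_kW_{ik}\tilde u_{t-1/2,k}$, $\ u_{t,i}=\max(\tilde u_{t,i},\epsilon)$ and $\eta_{t,i}=u_{t,i}^{-1/2}$
> 4. $x_{t+1,i}=\sum_kW_{ik}x_{t,k}-\alpha\,\eta_{t,i}m_{t,i}$
> 5. $\tilde u_{t+1/2,i}=\tilde u_{t,i}+\hat v_{t,i}-\hat v_{t-1,i}$

*Adam's rule* is $\hat v_{t,i}=\beta_2\hat v_{t-1,i}+(1-\beta_2)g_{t,i}^2$, with $\beta_2\in[0,1)$. We work under five assumptions.

**A1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_{\rm init})-\inf f\le\Delta$.

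**A2.** $\|g_{t,i}\|_\infty\le G$ and $\|\nabla f_i(x)\|_\infty\le G$.

**A3.** Given the past, the $\xi_{t,i}$ are independent across nodes and have mean zero. Each coordinate has variance at most $\sigma^2$, where $0\le\sigma\le G$.

**A4.** $W$ is symmetric, nonnegative and doubly stochastic, and $\lambda:=\|W-J\|_2<1$.

**A5.** Almost surely $\langle u_t\rangle\le B$ for $t\le T$, where $B\ge2\epsilon$.

These are the conditions under which Chen et al. (2021) obtain convergence. Their proof uses symmetry and independence, and they invoke A5 to pass from a weighted gradient norm to stationarity. Under A5, their weighted norm is equivalent to the Euclidean norm.

We treat $L,\Delta,G,B,\epsilon>0$ and $\beta_1$ as fixed. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend on these alone, and also on $\beta_2$ in statements about Adam. Dividing the losses and gradients by $\sqrt\epsilon$ and the estimates by $\epsilon$ leaves the iterates unchanged. So **we take $\epsilon=1$ from now on**.

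The spectral gap and the total-variation mixing time are

$$
\gamma=1-\lambda,\qquad \tau=\min\{k\ge1:\|W^k-J\|_1\le1/2\}.
$$

Since $\|W^k-J\|_1\le\sqrt N\lambda^k$, we have $\tau\lesssim(1+\log N)/\gamma$. The error of a run and the variation of coordinate $j$ are

$$
\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline X_t)\|^2,\qquad
V_j=\sum_{t=1}^{T-1}\big\langle\,|[\hat v_t-\hat v_{t-1}]_j|\,\big\rangle .
$$

The quantity $\mathcal V_T$ of Chen et al. (2021) equals $N\sum_jV_j$. For small $\alpha$, their Theorem 2 gives

$$
\mathrm{Err}\lesssim\frac1{\alpha T}+\frac{\alpha d\sigma^2}N+\frac{\alpha^2d}{\gamma^2}+\frac{\mathbb E[\mathcal V_T]}{\sqrt N\gamma T}.\tag{1}
$$

### 2.3 A Rule with Accumulating Bias

Let $N\ge2$. For a nonempty set $A$ of nodes and an integer $K\ge1$, put

$$
p=\frac{|A|}N,\qquad z=\frac1K\sum_{k=0}^{K-1}W^k\mathbf 1_A .
$$

We call $(A,K)$ a **slow pair** if $\langle|Wz-p|\rangle\ge p/4$. This says that mass started on $A$, averaged over $K$ steps, is still far from uniform.

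The next theorem makes the estimates oscillate along $z$. The floor in line 3 removes the negative half of each oscillation, so the effects of the positive halves add up. The vector $\zeta$ plays the role of the local gradients at a stationary point.

**Theorem 1.** *Let $(A,K)$ be a slow pair, $Q\ge1$ an integer and $0<h\le1/8$. There are a sequence $\hat v_t\in\mathbb R^N$ with $\hat v_0=\mathbf 1$, and a vector $\zeta\in[-1,1]^N$ with distinct entries and $\langle\zeta\rangle=0$, such that:*

*(i) $|\hat v_t-\mathbf 1|\le2h$, $\ |\hat v_t-\hat v_{t-1}|\le2h$, and $\sum_{t\ge1}\langle|\hat v_t-\hat v_{t-1}|\rangle\le pQ$;*

*(ii) lines 3 and 5 of Algorithm 1, applied to this sequence, give $u_t\le2$;*

*(iii) the resulting learning rates satisfy $\langle\eta_t\zeta\rangle\le-hp/100$ at $QK$ iterations in $[2,2QK]$, and $\langle\eta_t\zeta\rangle=0$ at all others.*

*Proof.* Let $s_1,\dots,s_{2QK}$ consist of $Q$ periods, each made of $K$ values $+1$ followed by $K$ values $-1$. Let $s_t=0$ for all other $t$. Define

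$$
\hat v_t=\mathbf 1+hs_tz+h\Big(\sum_{k<t}s_k\Big)(I-W)z .
$$

We have $z\in[0,1]^N$, $\langle z\rangle=p$ and $(I-W)z=(\mathbf 1_A-W^K\mathbf 1_A)/K$. The partial sums of $s$ lie in $[0,K]$, so $|\hat v_t-\mathbf 1|\le2h$. The increments are

$$
\hat v_t-\hat v_{t-1}=h(s_t-s_{t-1})z+hs_{t-1}(I-W)z=hs_tz-hs_{t-1}Wz .
$$

The first expression bounds the total variation by $h(4Qp+2QK\cdot2p/K)\le pQ$. The second bounds each increment by $2h$. This proves (i).

The second expression also gives, by induction, $\tilde u_t=\mathbf 1+hs_{t-1}Wz$ and $\tilde u_{t+1/2}=\mathbf 1+hs_tz$. This proves (ii). It also shows that $\eta_t=\mathbf 1$ unless $s_{t-1}=1$, in which case

$$
\eta_t=\mathbf 1-a,\qquad a:=\mathbf 1-(\mathbf 1+hWz)^{-1/2}.
$$

The function $s\mapsto1-(1+s)^{-1/2}$ has slope at least $1/4$ on $[0,1/8]$. Moreover, every vector $b$ satisfies

$$
\langle|b-\langle b\rangle|\rangle\le N^{-2}\sum_{i,k}|b_i-b_k|\le2\langle|b-\langle b\rangle|\rangle .
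$$

Hence $\langle|a-\langle a\rangle|\rangle\ge\frac h8\langle|Wz-p|\rangle\ge hp/32$.

Take $b=\operatorname{sign}(a-\langle a\rangle)$ and $\zeta=(b-\langle b\rangle)/2$. Then $\langle a\zeta\rangle\ge hp/64$. A small perturbation within $\{\zeta\in[-1,1]^N:\langle\zeta\rangle=0\}$ makes the entries distinct and keeps $\langle a\zeta\rangle\ge hp/100$. This proves (iii). $\square$

Thus a variation of at most $pQ$ produces a total bias of order $K\cdot pQ$. The example is periodic, like that of Reddi et al. (2018), but its bias has a different source. It comes from disagreement between the nodes, and it is present with exact gradients and no momentum.

## 3 On the Exact Rate of Decentralized Adaptive Gradient Methods

We first sharpen (1), then show that the sharper bound is attained, and finally apply it to AMSGrad and AdaGrad.

### 3.1 A Sharper Convergence Bound

**Theorem 2.** *Assume A1–A5 and $\alpha\le\alpha_0:=\min\{1,1/(4L\sqrt B)\}$. For every rule, Algorithm 1 satisfies*

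$$
\mathrm{Err}\lesssim\frac1{\alpha T}+\frac{\alpha d\sigma^2}N+\frac{\alpha^2d}{\gamma^2}+\frac1T\sum_{j=1}^d\mathbb E[\Phi(V_j)],\tag{2}
$$

*where, with the convention $\lambda^0=1$,*

$$
\Phi(v)=\min\Big\{\alpha\tau^2v^2,\ \inf_{n=0,1,2,\dots}\Big(\alpha n^2v^2+\frac{\lambda^{2n}v}\gamma\Big)\Big\}.
$$

The choice $n=0$ bounds the last term by $\mathbb E[\mathcal V_T]/(N\gamma T)$, which already improves (1) by a factor $\sqrt N$. The other choices show that the cost of variation decreases with the stepsize. This is the source of the gain in $d$.

### 3.2 Matching Lower Bounds

Fix $V\ge0$. Let $\mathcal E_W(\alpha)$ be the supremum of $\mathrm{Err}$ over all problems and rules whose run satisfies A1–A5 and has $V_j\le V$ almost surely for every $j$. Put

$$
R_0=\sigma\sqrt{\frac d{NT}}+\Big(\frac{\sqrt d}{\gamma T}\Big)^{2/3}.
$$

**Theorem 3.** *For all $N\ge2$, $d,T\ge1$, $\lambda\in[1/2,1)$, $\sigma\in[0,G]$ and $V\ge0$,*

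$$
\sup_W\ \inf_{\alpha>0}\ \mathcal E_W(\alpha)\ \asymp\ \min\Big\{1,\ R_0+\frac{\sqrt d\,V\,(1+\log\min\{N,d\})}{(1-\lambda)T}\Big\}.
$$

*The supremum is over the $N\times N$ matrices that satisfy A4 with the given $\lambda$. The lower bound holds even when every $f_i$ is convex.*

Fix all parameters other than $T$ and $V$, with $\sigma>0$. Then the worst-case error tends to zero if and only if $V=o(T)$. So the sufficient condition of Chen et al. (2021) cannot be relaxed. The error is $O(T^{-1/2})$ if and only if $V=O(\sqrt T)$.

The next theorem treats a given network and a given stepsize. Write $W_0=\lambda I+(1-\lambda)J$.

**Theorem 4.** *There is a constant $C$ such that the following hold.*

*(a) Let $W$ be any matrix that satisfies A4 and is lazy, in the sense that $W_{ii}\ge1/3$ for all $i$. Let $N\ge5$ and $d\ge N^2$. If $\min\{1,\tau V\sqrt d/T\}\ge CR_0$, then*

$$
\inf_{\alpha>0}\mathcal E_W(\alpha)\asymp\min\Big\{1,\frac{\tau V\sqrt d}T\Big\}.
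$$

*(b) Let $N\ge2$, $\lambda\ge1/2$ and $C\le V\le\gamma T$. For every $\alpha\ge C\gamma/V$,*

$$
\mathcal E_{W_0}(\alpha)\gtrsim\frac{dV}{\gamma T}.
$$

*(c) If $\sigma^2\ge2$ and $V\ge1$, then (a) and (b) remain true when the rule is required to be Adam's, for any fixed $\beta_2\in[0,1)$.*

The condition in (a) says that variation is the dominant source of error. Part (b) shows that $1/(N\gamma T)$ is the best possible coefficient of $\mathbb E[\mathcal V_T]$ in a bound of the form (1). To see this, take $V=\gamma T$ and $\alpha=T^{-1/2}$, and let $T\to\infty$, so that the other three terms vanish. The instances for (c) use a noise distribution that changes with $t$, as A3 permits.

**Proof sketch of Theorems 2–4.** Complete proofs are in the appendix.

*Step 1: A recursion for the learning rates.* Line 3 is nonlinear, yet the learning rates themselves obey $\eta_t=W\eta_{t-1}+q_t$ with $\sum_t\langle|q_t|\rangle\le2V_j$ in coordinate $j$. This is a discrete form of the inequality of Kato (1972), used in the spirit of the truncation estimates of Boccardo and Gallouët (1989). It bounds the disagreement of the learning rates in $\ell_1$ through $\tau$ and in $\ell_2$ through $\gamma$.

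*Step 2: Discounting the bias.* We remove momentum with the auxiliary sequence of Yan et al. (2018), as Chen et al. (2021) do. We then add back a discounted sum of the past bias. This is a geometric version of the restarted virtual iterates of Koloskova et al. (2023).

*Step 3: Defeating every stepsize.* We fix a time scale $H$. A stepsize below $1/(LH)$ is too slow on a simple loss. For a larger stepsize, we start at the minimizer of a loss that takes $H$ steps to correct a displacement, and we apply Theorem 1. For the bias to arrive within $H$ steps, the set $A$ must have density $p\gtrsim1/\sqrt d$. On an expander, such a set stays unmixed for about $\log(1/p)/\gamma$ steps. Since also $p\ge1/N$, this gives the factor $\log\min\{N,d\}$.

### 3.3 Application to AMSGrad and AdaGrad

Decentralized AMSGrad uses $\hat v_{t,i}=\max(\hat v_{t-1,i},v_{t,i})$, where $v_{t,i}$ is an exponential average of squared gradients. Decentralized AdaGrad uses $\hat v_{t,i}=\frac1t\sum_{k\le t}g_{k,i}^2$.

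**Corollary 1.** *Assume A1–A4, and let $\alpha=\sqrt{N/(Td)}$ be at most a sufficiently small constant. Decentralized AMSGrad satisfies*

$$
\mathrm{Err}\lesssim\sqrt{\frac d{NT}}\Big(1+\frac{N\tau^2}T\Big)+\frac N{\gamma^2T}.
$$

*If $W$ is positive semidefinite, decentralized AdaGrad satisfies the same bound with $\tau$ replaced by $\tau(1+\log T)$.*

AMSGrad therefore reaches the linear-speedup rate $\sqrt{d/(NT)}$ as soon as

$$
T\gtrsim\frac{N^3}{d\gamma^4}+N\tau^2 .
$$

The bound (1) requires $T\gtrsim N^3/(d\gamma^4)+N^2d/\gamma^2$.

## 4 Conclusion

We have found the worst-case rate of decentralized adaptive methods that run average consensus on their second-moment estimates. The cost of variation grows with the square root of the dimension. In high dimension, it is proportional to the mixing time of the network.

The lower bounds concern Algorithm 1 with a constant stepsize, and we have not optimized the dependence on $\beta_1$ or $B/\epsilon$. Our hard rules oscillate around the floor $\epsilon$. Monotone rules such as AMSGrad may therefore admit a still smaller variation term.

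# Appendix

Section A proves three auxiliary lemmas. Sections B, C and D prove Theorem 2, Theorems 3 and 4, and Corollary 1, respectively.

## A Proof of Auxiliary Lemmas

Fix a coordinate $j$ throughout this section. Unrolling line 4 and using $|\eta_tm_t|\le G$ gives the standard consensus bound

$$
\big\langle(x_t-\overline X_t)^2\big\rangle^{1/2}\le\alpha G\sum_{k\ge0}\lambda^k=\frac{\alpha G}\gamma .\tag{3}
$$

We have $\eta_1=\mathbf 1$, and we set $\eta_t=\mathbf 1$ for $t\le0$. Define

$$
q_t=\eta_t-W\eta_{t-1},\qquad\rho_t=\langle|q_t|\rangle,\qquad\delta_t=\langle|\eta_t-\langle\eta_t\rangle|\rangle,\qquad\kappa_t=\delta_t+\delta_{t-1}+\rho_t .
$$

Since $\langle q_t\rangle=\langle\eta_t\rangle-\langle\eta_{t-1}\rangle$, we have $\langle|\eta_t-\eta_{t-1}|\rangle\le\kappa_t$.

**Lemma A.1.** *On every sample path, $\sum_{t\le T}\rho_t\le2V_j$.*

*Proof.* Write $\max(u,1)^{-1/2}=\phi_1(u)-\phi_2(u)$, with $\phi_2(u)=\frac12(u-1)_+$. The derivative of $\phi_1$ is $0$ for $u<1$ and $\frac12(1-u^{-3/2})$ for $u>1$. So both functions are convex, $\frac12$-Lipschitz and minimized at $u=1$.

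Let $\phi$ be either function, and put $a_t=\phi(\tilde u_t)-W\phi(\tilde u_{t-1})$ for $2\le t\le T$. Since $\tilde u_t=W(\tilde u_{t-1}+\hat v_{t-1}-\hat v_{t-2})$, Jensen's inequality gives

$$
a_t\le\tfrac12W|\hat v_{t-1}-\hat v_{t-2}| .
$$

Hence $\sum_t\langle(a_t)_+\rangle\le V_j/2$. The sum of the averages telescopes, and $\tilde u_1=\mathbf 1$, so

$$
\sum_t\langle a_t\rangle=\langle\phi(\tilde u_T)\rangle-\phi(1)\ge0 .
$$

The negative parts therefore sum to no more than the positive parts, and $\sum_t\langle|a_t|\rangle\le V_j$. Adding the bounds for $\phi_1$ and $\phi_2$ proves the lemma. $\square$

**Lemma A.2.** *On every sample path, $\sum_{t\le T}\kappa_t\lesssim\tau V_j$. Moreover, for each integer $n\ge0$ there are nonnegative sequences $a,a'$ such that $\kappa_t\le a_t+a'_t$ and*

$$
\sum_{t\le T}a_t\lesssim nV_j,\qquad\sum_{t\le T}(a'_t)^2\lesssim\frac{\lambda^{2n}V_j}\gamma .
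$$

*Proof.* For every $n\ge0$,

$$
(I-J)\eta_t=(W^n-J)\eta_{t-n}+\sum_{k=0}^{n-1}(W^k-J)q_{t-k}.\tag{4}
$$

The first term vanishes when $n\ge t$. We have $\|W^k-J\|_1\le2$, and submultiplicativity gives $\|W^k-J\|_1\le2\cdot2^{-\lfloor k/\tau\rfloor}$. Thus $\sum_t\delta_t\le4\tau\sum_t\rho_t$. The first claim follows from Lemma A.1.

Next let $\nu_t=\langle(\eta_t-\langle\eta_t\rangle)^2\rangle$. The entries of $\eta_t$ and $W\eta_{t-1}$ lie in $[0,1]$, where $s\mapsto(s-\langle\eta_{t-1}\rangle)^2$ is $2$-Lipschitz. Hence

$$
\nu_t\le\big\langle(\eta_t-\langle\eta_{t-1}\rangle)^2\big\rangle\le\big\langle(W\eta_{t-1}-\langle\eta_{t-1}\rangle)^2\big\rangle+2\rho_t\le\lambda^2\nu_{t-1}+2\rho_t .
$$

Summing gives $\sum_{t\le T}\nu_t\le4V_j/\gamma$. By (4),

$$
\delta_t\le2\sum_{k=0}^{n-1}\rho_{t-k}+\lambda^n\sqrt{\nu_{t-n}} .
$$

Assign the first term to $a_t$ and the second to $a'_t$, and do the same for $\delta_{t-1}$. If $n\ge1$, assign the remaining term $\rho_t$ to $a_t$. If $n=0$, assign it to $a'_t$ and use $\rho_t^2\le\rho_t$. $\square$

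The last lemma serves the lower bounds. Let $\chi(s)=\max\{-\theta,\min\{s,\theta\}\}$ for some $\theta>0$. Let $\mathcal M$ be the momentum filter,

$$
(\mathcal Ma)_t=(1-\beta_1)\sum_{s=1}^t\beta_1^{t-s}a_s .
$$

**Lemma A.3.** *Let $H\ge1$ be an integer and $\delta\ge0$. Let $\bar y,w,e$ be real sequences that vanish for $t\le0$, and put $c_t=|\chi(\bar y_t)|$. Suppose that for all integers $t<T$,*

$$
\bar y_{t+1}=\bar y_t-\frac{w_t+e_t}H,\qquad|e_t|\le(\mathcal Mc)_t+\delta .
$$

*Put $F_t=\frac1H\sum_{s=t}^{t+H-1}w_s$. Then every finite set $\mathcal I$ of integers $t\le T-H$ satisfies*

$$
\sum_{t\in\mathcal I}\min\{\theta,|F_t|\}^2\le18\sum_{t=1}^Tc_t^2+2\delta^2|\mathcal I| .
$$

*Proof.* Sum the recursion over a window of length $H$. Since $\min\{\theta,\cdot\}$ is nondecreasing and subadditive on $[0,\infty)$,

$$
\min\{\theta,|F_t|\}\le c_t+c_{t+H}+\frac1H\sum_{s=t}^{t+H-1}(\mathcal Mc)_s+\delta .
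$$

Shifts, window averages and $\mathcal M$ are contractions on $\ell_2$. So the first three terms together have $\ell_2(\mathcal I)$ norm at most $3(\sum_{t\le T}c_t^2)^{1/2}$. Now use $(a+b)^2\le2a^2+2b^2$. $\square$

## B Proof of Theorem 2

Write $\nabla_{t,i}=\nabla f_i(x_{t,i})$ and $\beta'=\beta_1/(1-\beta_1)$. Define

$$
Z_t=\overline X_t-\alpha\beta'\langle\eta_{t-1}m_{t-1}\rangle .
$$

We have $\overline X_{t+1}=\overline X_t-\alpha\langle\eta_tm_t\rangle$ and $(1+\beta')m_t=g_t+\beta'm_{t-1}$. Therefore

$$
Z_{t+1}=Z_t-\alpha\big(\langle\eta_t\rangle\langle\nabla_t\rangle+b_t+\langle\eta_t\xi_t\rangle\big),
$$

where the bias is

$$
b_t=\big\langle(\eta_t-\langle\eta_t\rangle)\nabla_t\big\rangle+\beta'\big\langle(\eta_t-\eta_{t-1})m_{t-1}\big\rangle .
$$

In each coordinate, $|b_t|\le(1+\beta')G\kappa_t$.

Define the discounted bias by $S_1=0$ and $S_{t+1}=(1-\alpha)S_t+\alpha b_t$. Up to a shift, $S$ is the convolution of $b$ with the kernel $\alpha(1-\alpha)^k$. This kernel has $\ell_1$ norm $1$ and squared $\ell_2$ norm at most $\alpha$. Whenever $\kappa\le a+a'$ in coordinate $j$, Young's convolution inequality gives

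$$
\sum_{t\le T}[S_t]_j^2\lesssim\alpha\Big(\sum_{t\le T}a_t\Big)^2+\sum_{t\le T}(a'_t)^2 .
$$

Apply this with $a=\kappa$ and $a'=0$, and also with each decomposition in Lemma A.2. We obtain, on every sample path,

$$
\sum_{t=1}^T\|S_t\|^2\lesssim\sum_{j=1}^d\Phi(V_j).\tag{5}
$$

Now let $Y_t=Z_t+S_t$. Then $Y_1=x_{\rm init}$, and $b_t$ cancels from the recursion:

$$
Y_{t+1}=Y_t-\alpha\big(\langle\eta_t\rangle\nabla f(Y_t)+e_t+\langle\eta_t\xi_t\rangle\big),\qquad
e_t=S_t+\langle\eta_t\rangle\big(\langle\nabla_t\rangle-\nabla f(Y_t)\big).
$$

We have $\|Y_t-\overline X_t\|\le\|S_t\|+\alpha\beta'G\sqrt d$. By (3), $\langle\|x_t-\overline X_t\|\rangle\le\alpha G\sqrt d/\gamma$. Hence A1 gives

$$
\|e_t\|+\|\nabla f(Y_t)-\nabla f(\overline X_t)\|\lesssim\|S_t\|+\frac{\alpha\sqrt d}\gamma .\tag{6}
$$

The variables $Y_t$, $\eta_t$ and $e_t$ are determined before $g_t$ is drawn. By A3, $\langle\eta_t\xi_t\rangle$ has conditional mean zero and second moment at most $d\sigma^2/N$. By A5 and Jensen's inequality, $B^{-1/2}\le\langle\eta_t\rangle\le1$. Writing $\mathbb E_t$ for expectation given the past, smoothness yields

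$$
\begin{aligned}
\mathbb E_t f(Y_{t+1})\le{}&f(Y_t)-\frac\alpha{\sqrt B}\|\nabla f(Y_t)\|^2+\alpha\|\nabla f(Y_t)\|\,\|e_t\|\\
&+L\alpha^2\big(\|\nabla f(Y_t)\|^2+\|e_t\|^2\big)+\frac{L\alpha^2d\sigma^2}{2N}\\
\le{}&f(Y_t)-\frac\alpha{2\sqrt B}\|\nabla f(Y_t)\|^2+C\alpha\|e_t\|^2+\frac{L\alpha^2d\sigma^2}{2N}.
\end{aligned}
$$

The second step uses $ab\le a^2/(4\sqrt B)+\sqrt Bb^2$ and $\alpha\le\alpha_0$. Taking expectations and summing over $t$ gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(Y_t)\|^2\lesssim\frac1{\alpha T}+\frac{\alpha d\sigma^2}N+\frac1T\sum_{t=1}^T\mathbb E\|e_t\|^2 .
$$

Together with (5) and (6), this proves (2). $\square$

## C Proof of Theorems 3 and 4

### C.1 Upper Bounds

In (2), choose

$$
\alpha=\min\Big\{\alpha_0,\ \sqrt{\frac N{d\sigma^2T}},\ \Big(\frac{\gamma^2}{dT}\Big)^{1/3},\ \frac1{nV\sqrt d}\Big\},
$$

omitting any entry whose denominator is zero. Note that $1/T\le R_0$.

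- With $n=\tau$, the first entry of $\Phi$ gives $\mathcal E_W(\alpha)\lesssim R_0+\tau V\sqrt d/T$.
- With $n=\lceil(\log d)/\gamma\rceil$, we have $d\lambda^{2n}\le1$. The second entry of $\Phi$ then gives $\mathcal E_W(\alpha)\lesssim R_0+V\sqrt d(1+\log d)/(\gamma T)$.
- We always have $\|\nabla f(\overline X_t)\|\le\sqrt{2L\Delta}+L\alpha TG\sqrt d$. Letting $\alpha\to0$ gives $\inf_\alpha\mathcal E_W(\alpha)\le2L\Delta$.

Since $\tau\lesssim(1+\log N)/\gamma$, these estimates prove the upper bounds in both theorems.

### C.2 Small Stepsizes

Use exact gradients and the constant rule $\hat v=\mathbf 1$. Let all $f_i$ equal one function of the first coordinate $s$, with derivative $\min\{Ls_+,a\}$. Start at $s=a/L+\alpha aT$.

Each step has length at most $\alpha a$, so the gradient equals $a$ throughout the run. The initial gap is $a^2(1/(2L)+\alpha T)$. Take the largest $a\le\min\{1,G\}$ for which this is at most $\Delta$. Then $\mathcal E_W(\alpha)\gtrsim1/(1+\alpha T)$. In particular,

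$$
\mathcal E_W(\alpha)\gtrsim\frac HT\qquad\text{if }1\le H\le T\text{ and }\alpha\le\frac1{LH}.\tag{7}
$$

Under Adam's rule, the estimates in this run are the same at all nodes and do not increase from $1$. So $\eta_t=\mathbf 1$ and $V_j\le1$. Thus (7) holds for Adam when $V\ge1$.

If we start instead at $s=a/L$, with $a^2=\min\{1,G^2,2L\Delta\}$, the first iterate alone gives $\mathcal E_W(\alpha)\gtrsim1/T$ for every $\alpha$.

### C.3 Instances for Large Stepsizes

Let $H\ge1$ be an integer and $\alpha\ge1/(LH)$. Put $\ell=1/(\alpha H)\le L$ and $g_0=\min\{G/2,1/4\}$. All remaining instances have the form

$$
f_i(x)=\sum_{j=1}^d\varphi_i([x]_j),\qquad\varphi_i'(s)=g_0\zeta_i+\omega_i\chi(\ell s),\qquad x_{\rm init}=0.\tag{8}
$$

Here $\zeta\in[-1,1]^N$ has $\langle\zeta\rangle=0$, $\omega\in\{0,1\}^N$, and the clipping level of $\chi$ is $\theta\le g_0$. These losses are convex and $L$-smooth, $|\varphi_i'|\le2g_0\le G$, and $x_{\rm init}$ minimizes $f$.

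All coordinates will have the same law. Fix one of them, and put $y_t=\ell x_t$, $\bar y_t=\langle y_t\rangle$ and $c_t=|\chi(\bar y_t)|$. Then

$$
y_{t+1}=Wy_t-\frac{\eta_tm_t}H,\qquad\mathrm{Err}=\frac{d\langle\omega\rangle^2}T\sum_{t=1}^T\mathbb E[c_t^2].\tag{9}
$$

When $\omega=\mathbf 1$, Lemma A.3 applies with

$$
w_t=\big\langle\eta_t\,(\mathcal M(g_0\zeta+\xi))_t\big\rangle,\qquad e_t=\big\langle\eta_t\,(\mathcal M\chi(y))_t\big\rangle,\qquad\delta=\frac G{H\gamma},\tag{10}
$$

because (3) gives $\langle|\chi(y_t)|\rangle\le c_t+\delta$.

**Lemma C.1.** *For $N\ge2$ and every $\alpha>0$, $\mathcal E_{W_0}(\alpha)\gtrsim\min\{1,R_0\}$.*

*Proof.* For $T\le3$, use the bound $1/T$ from Section C.2. Otherwise set $H=\lfloor T\min\{1/4,R_0\}\rfloor$. Since $TR_0\ge1$, we have $H\ge1$ and $H/T\asymp\min\{1,R_0\}$. By (7), we may assume $\alpha\ge1/(LH)$. We use two instances, both with the constant rule, so that $\eta_t=\mathbf 1$.

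*Heterogeneity.* Take a set $A$ of $\lfloor N/2\rfloor$ nodes, so that $p=|A|/N\in[1/3,1/2]$. Use exact gradients and

$$
\zeta=p\mathbf 1-\mathbf 1_A,\qquad\omega=\mathbf 1_A,\qquad\theta=\frac{(1-\beta_1)g_0}8\min\Big\{1,\frac1{H\gamma}\Big\}.
$$

For $i\in A$ we have $g_{t,i}-\langle g_t\rangle\le-g_0/2+2\theta\le-g_0/4$. Hence $m_{t,i}-\langle m_t\rangle\le-(1-\beta_1)g_0/4$. The matrix $W_0$ multiplies deviations from the mean by $\lambda$, so

$$
y_{t,i}-\bar y_t\ge\frac{(1-\beta_1)g_0}{4H}\cdot\frac{1-\lambda^{t-1}}\gamma\qquad(i\in A).
$$

This is nonnegative. It is at least $\theta$ for $t>H$, because $1-\lambda^H\ge\frac12\min\{1,H\gamma\}$. Using $\chi(s+\theta)\ge\theta-2|\chi(s)|$ and $p\le1/2$, we get

$$
\langle g_t\rangle+c_t\ge0\quad\text{for all }t,\qquad\langle g_t\rangle+c_t\ge p\theta\quad\text{for }t>H .
$$

Apply Lemma A.3 with $w=\mathcal M(\langle g\rangle+c)$, $e=-\mathcal Mc$, $\delta=0$ and $\mathcal I=\{H+1,\dots,T-H\}$. On this set $F_t\ge(1-\beta_1)\theta/3$, and $|\mathcal I|\ge T/2$. By (9),

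$$
\mathcal E_{W_0}(\alpha)\gtrsim d\min\{1,(H\gamma)^{-2}\}.\tag{11}
$$

*Noise.* Take $\zeta=0$, $\omega=\mathbf 1$ and $\theta=g_0$. Let the noise entries be independent and uniform on $\{\pm\sigma g_0/G\}$. With the decomposition (10), we have $|F_t|\le\theta$.

For $t\ge1$, the sum $HF_t$ is a linear combination of the independent variables $\langle\xi_k\rangle$. Its coefficients for $t\le k<t+H$ are at least $1-\beta_1$. So $\mathbb E[F_t^2]\gtrsim\sigma^2/(NH)$. Lemma A.3 with $\mathcal I=\{1,\dots,T-H\}$ gives

$$
\mathcal E_{W_0}(\alpha)+\frac d{(H\gamma)^2}\gtrsim\frac{d\sigma^2}{NH}.\tag{12}
$$

If $H\gamma\le1$, then (11) proves the lemma. Otherwise, write $R_0=R_1+R_2$ for the two terms in its definition. Combining (11), (12) and $H\le TR_0$ gives

$$
\mathcal E_{W_0}(\alpha)\gtrsim\frac{d\sigma^2}{NH}+\frac d{(H\gamma)^2}\ge\frac{R_1^2}{R_0}+\frac{R_2^3}{R_0^2}\ge\frac{R_0}8 .\qquad\square
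$$

**Lemma C.2.** *There is a constant $C_0$ with the following property. Let $(A,K)$ be a slow pair for $W$. Let $Q,H$ be positive integers with*

$$
pQ\le V,\qquad pQK\ge C_0/\gamma,\qquad4QK\le H<T .
$$

*Then, for every $\alpha\ge1/(LH)$,*

$$
\mathcal E_W(\alpha)\gtrsim\frac{d\,(pQK)^2}{HT}.
$$

*If $\sigma^2\ge2$, the same holds with the rule required to be Adam's.*

*Proof.* Take $\hat v_t$ and $\zeta$ from Theorem 1, and use (8) with $\omega=\mathbf 1$ and $\theta=g_0$. We first make line 2 produce $\hat v_t$ in every coordinate.

For a general rule, take $h=1/8$ and exact gradients. The first gradient $g_{1,i}=g_0\zeta_i\mathbf 1$ identifies $i$, because the entries of $\zeta$ are distinct. So one rule, common to all nodes, can return $\hat v_{t,i}$ at node $i$.

For Adam's rule, take $h=(1-\beta_2)/8$ and define $a_{t,i}>0$ by

$$
a_{t,i}^2=\hat v_{t-1,i}+\frac{\hat v_{t,i}-\hat v_{t-1,i}}{1-\beta_2}.
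$$

Theorem 1(i) gives $a_{t,i}^2\in[1/2,3/2]$. Independently for each node and coordinate, let the stochastic gradient equal $\pm a_{t,i}$ with probabilities $\frac12(1\pm\varphi_i'/a_{t,i})$, where $\varphi_i'$ is evaluated at the current iterate. These are valid probabilities because $|\varphi_i'|\le1/2$. The oracle is unbiased, and it satisfies A2 and A3 because $a_{t,i}\le\sigma\le G$. Adam's rule now returns exactly $\hat v_{t,i}$.

In both cases $\eta_t$ is deterministic, $V_j\le pQ\le V$, and A5 holds. In (10) we have $|w_t|\le3G$ and

$$
\mathbb E[w_t]=(1-\beta_1^t)\,g_0\,\langle\eta_t\zeta\rangle .
$$

Let $\mathcal I$ be the set of integers in $[1-H/2,1]$, so that $|\mathcal I|\ge H/2$. For each $t\in\mathcal I$, the window $[t,t+H-1]$ contains $[2,2QK]$. Theorem 1(iii) then gives $|\mathbb E F_t|\gtrsim pQK/H$. Since $|F_t|\le3G$,

$$
\mathbb E\min\{\theta,|F_t|\}^2\ge\Big(\frac\theta{3G}\Big)^2(\mathbb EF_t)^2\gtrsim\frac{(pQK)^2}{H^2}.
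$$

Lemma A.3 yields

$$
18\sum_{t=1}^T\mathbb E[c_t^2]\ge\frac{|\mathcal I|}{H^2}\Big(c\,(pQK)^2-\frac{2G^2}{\gamma^2}\Big).
$$

For $C_0$ large enough, the right side is $\gtrsim(pQK)^2/H$. Now apply (9). $\square$

**Lemma C.3.** *There is a constant $C_1\ge1$ with the following property. Let $(A,K)$ be a slow pair for $W$ with $p\ge1/(2\sqrt d)$, and put $R=\min\{1,KV\sqrt d/T\}$. If $R\ge C_1R_0$, then*

$$
\inf_{\alpha>0}\mathcal E_W(\alpha)\gtrsim R .
$$

*If $\sigma^2\ge2$ and $V\ge1$, the same holds with the rule required to be Adam's.*

*Proof.* Take $C_1=\max\{64,32C_0\}$, and put $U=RT/\sqrt d=\min\{KV,T/\sqrt d\}$. The hypothesis implies $R_0\le1$, and hence $R_0\ge\sqrt d/(\gamma T)$. Therefore $U\ge C_1/\gamma$.

Since the pair is slow,

$$
\frac p4\le\frac1K\sum_{k=1}^K\langle|W^k\mathbf 1_A-p|\rangle\le\frac1K\sum_{k=1}^K\lambda^k\sqrt p\le\frac{\sqrt p}{K\gamma}.
$$

It follows that $pK\le\sqrt pK\le4/\gamma$. Set

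$$
Q=\Big\lfloor\frac U{16pK}\Big\rfloor\ge1,\qquad H=\Big\lceil\frac{U\sqrt d}2\Big\rceil .
$$

Then $U/32\le pQK\le U/16$, which gives $pQ\le V$ and $pQK\ge C_0/\gamma$. Also $4QK\le U/(4p)\le H\le\lceil T/2\rceil<T$, and $H\asymp U\sqrt d$.

For $\alpha\ge1/(LH)$, Lemma C.2 gives $\mathcal E_W(\alpha)\gtrsim dU^2/(HT)\asymp R$. For smaller $\alpha$, (7) gives $\mathcal E_W(\alpha)\gtrsim H/T\asymp R$. $\square$

### C.4 Slow Pairs and Completion of the Proofs

**A slow pair for $W_0$.** Let $\lambda\ge1/2$, $|A|=\lceil N/2\rceil$ and $K=\lfloor1/(2\gamma)\rfloor$. Then $p\in[1/2,2/3]$ and $K\ge1/(4\gamma)$. For $k\le K$ we have $W_0^k\mathbf 1_A-p=\lambda^k(\mathbf 1_A-p)$, with $\lambda^k\ge1/2$. So $\langle|W_0z-p|\rangle\ge p(1-p)\ge p/3$, and the pair is slow.

**A slow pair on an expander.** Let $\lambda\ge1/2$, and suppose that $\mu=\min\{N,d\}$ exceeds a large absolute constant $\mu_0$. By Theorem 1.3 of Alon (2021), for every sufficiently large $N$ there is an $8$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5.6$.

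Let $P$ be the square of its random-walk matrix. Then $P$ is positive semidefinite and $\lambda_2(P)\le1/2$. Each row of $P$ has at most $64$ nonzero entries, one of which is on the diagonal. Put

$$
W=(1-a)I+aP,\qquad a=\frac\gamma{1-\lambda_2(P)}\le2\gamma\le1 .
$$

This matrix satisfies A4 with the prescribed $\lambda$.

Take any $A$ of size $\lceil N/(2\sqrt d)\rceil$, so that $1/(2\sqrt d)\le p\le2/\sqrt\mu$. Let $k$ be the largest integer with $64^kp\le1/4$. For large $\mu_0$, we have $k\ge1$ and $k\gtrsim\log\mu$. Put $K=\lfloor(k+1)/(4\gamma)\rfloor\ge1$.

The set $A'$ of nodes within $k$ $P$-steps of $A$ has density at most $1/4$. In $s\le K$ steps, the $W$-walk makes at most $2\gamma K\le(k+1)/2$ $P$-steps in expectation. By Markov's inequality, a walk started in $A$ lies in $A'$ at time $s$ with probability at least $1/2$. Therefore

$$
\langle|Wz-p|\rangle\ge\langle\mathbf 1_{A'}(Wz-p)\rangle\ge\frac p2-\frac p4=\frac p4 .
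$$

The pair is slow, and $K\gtrsim(1+\log\mu)/\gamma$.

**Lower bound of Theorem 3.** Use the expander if $\mu>\mu_0$, and $W_0$ otherwise. In both cases we have a slow pair with $p\ge1/(2\sqrt d)$ and $K\gtrsim(1+\log\mu)/\gamma$. Let $R$ be as in Lemma C.3.

Lemma C.1 shows that $\sup_W\inf_\alpha\mathcal E_W(\alpha)\gtrsim\min\{1,R_0\}$. If $R\ge C_1R_0$, Lemma C.3 shows that this supremum is also $\gtrsim R$. If not, then $R\le C_1\min\{1,R_0\}$, and the same conclusion holds. Adding the two lower bounds proves the theorem. $\square$

**Lower bound of Theorem 4(a).** Define the Cesàro mixing time

$$
\tau_C=\min\Big\{K\ge1:\Big\|\frac1K\sum_{k=1}^KW^k-J\Big\|_1\le\frac12\Big\}.
$$

We use the following result of Peres and Sousi (2015; Lemmas 2.1 and 2.9, Proposition 2.11 and Remark 5.3 of the arXiv version). For every finite irreducible reversible chain with holding probabilities at least $1/3$, the mixing time is at most an absolute constant times the Cesàro mixing time. Thus $\tau\lesssim\tau_C$.

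If $\tau_C\ge2$, take $K=\tau_C-1$. Some column $i$ of $\frac1K\sum_{k=1}^KW^k-J$ has $\ell_1$ norm above $1/2$, so $(\{i\},K)$ is slow.

If $\tau_C=1$, take $K=1$ and any $i$. The $i$-th column of $W-J$ has $\ell_1$ norm at least $2(1/3-1/N)\ge1/4$, so $(\{i\},1)$ is slow.

In both cases $K\gtrsim\tau$ and $p=1/N\ge1/(2\sqrt d)$. For $C$ large enough, Lemma C.3 applies and gives the claim. $\square$

**Proof of Theorem 4(b) and (c).** For (b), use the slow pair for $W_0$, with $Q=\lfloor V/4\rfloor$ and $H=4QK$. For $4\le V\le\gamma T$,

$$
\frac V{8\gamma}\le H\le\frac V{2\gamma}\le\frac T2,\qquad pQK\ge\frac H8 .
$$

For $C$ large enough, the hypotheses of Lemma C.2 hold and $\alpha\ge1/(LH)$. Hence $\mathcal E_{W_0}(\alpha)\gtrsim dH/T\gtrsim dV/(\gamma T)$.

The lower bounds in (a) and (b) used only Lemmas C.2 and C.3. Both hold for Adam's rule, which proves (c). $\square$

## D Proof of Corollary 1

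Let $M=\max\{1,G^2\}$. For both rules, $0\le\hat v_{t,i}\le M$.

For AMSGrad the estimates are nondecreasing. Hence $V_j\le M$ and $\tilde u_t\ge1$. It follows that $\langle u_t\rangle=\langle\tilde u_t\rangle=\langle\hat v_{t-1}\rangle\le M$.

For AdaGrad, $|\hat v_t-\hat v_{t-1}|\le M/t$, so $V_j\le M(1+\log T)$. Fix a coordinate and put $k=\lfloor t/2\rfloor$. Unrolling the tracker and summing by parts gives

$$
\tilde u_{t+1}=W^{t+1-k}\hat v_k+\sum_{s=0}^{k-1}(W^{t+1-s}-W^{t-s})\hat v_s+\sum_{s=k+1}^tW^{t+1-s}(\hat v_s-\hat v_{s-1}).
$$

For positive semidefinite $W$, we have $\|W^{n+1}-W^n\|_2\le1/(n+1)$. So each of the three terms has root mean square at most $M$ over the nodes. Hence $\langle u_{t+1}\rangle\le1+3M$.

In both cases A5 holds with $B=4M$. Substituting $\Phi(V_j)\le\alpha\tau^2V_j^2$ and $\alpha=\sqrt{N/(Td)}$ into (2) proves the corollary. $\square$
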